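# Representing Synonymity Rules by Logic Programs of Small Arity over Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris, Lee, Lierler, Lifschitz and Yang translate causal theories whose heads are $\bot$, literals, or equivalences between literals into nondisjunctive logic programs. Explainable predicates of arity $a$ give rise to auxiliary predicates of arity $a$. We show that over finite structures auxiliary arity $\lfloor a/2\rfloor+1$ suffices, if the program may be disjunctive and a model may correspond to several stable models. In the worst case no program can go below $\lceil a/2\rceil$. Arity $a$ remains necessary if the program has to be nondisjunctive, if its auxiliary predicates have to be first-order definable, or if heads may be clauses with three literals. The lower bounds use no complexity-theoretic assumptions.

## 1 Introduction

In the causal logic of McCain and Turner (1997) and its first-order version (Lifschitz 1997), a rule $F\Leftarrow G$ provides a cause for $F$ whenever $G$ holds. Ferraris et al. (2012) showed how to turn several kinds of such rules into logic programs under the stable model semantics. They paid special attention to *synonymity rules*
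$$L_1\leftrightarrow L_2\Leftarrow G,$$
where $L_1,L_2$ are literals. These rules are closely related to importing one action description into another. Although a synonymity rule amounts to two clauses, its translation contains no disjunction.

The translation adds a predicate $\widehat p$ for every explainable predicate $p$. If $p$ has arity $a$ and the universe has $n$ elements, this makes $n^a$ new atoms. It is hard to see how one could manage with far fewer, since each of the $n^a$ atoms formed from $p$ needs a cause, which may reach it through a long chain of synonyms.

We prove that, over finite structures, far fewer are enough. Every theory consisting of constraints, rules with literal heads and synonymity rules can be represented with auxiliary arity $\lfloor a/2\rfloor+1$. Some such theories cannot be represented with arity below $\lceil a/2\rceil$. For odd $a$ the best arity is thus exactly $(a+1)/2$.

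The saving depends on disjunction, and we can say how much of it is needed. Let $c$ bound the arities of all auxiliary symbols, and let $b$ bound the arities of those in the disjunctive part of the program. For $1\le b\le c$ and $c\geq2$, a representation always exists if $b+c>a$. It need not exist if $b+c<a$. The case $b=0$ of the lower bound shows that the translation of Ferraris et al. has optimal arity among nondisjunctive translations. We also show that their translation of clauses with three literals has optimal arity among all translations.

The closest earlier result that we know is due to Zhang and Zhang (2013, Theorem 2; 2017). They show, for $k>1$, that the parity of a $2k$-ary relation is definable by a disjunctive program with auxiliary arity $k$, but not by a nondisjunctive program with auxiliary arity below $2k$. Lower bounds of this kind go back to Ajtai (1983), and our case $b=0$ is essentially one of them. Parity splits into blocks that are fixed in advance. Chains of synonyms come with no such decomposition, and our program has to guess one. For this it uses landmarks and bounded searches, ideas from space-efficient connectivity algorithms (Broder et al. 1994; Barnes and Ruzzo 1996), together with the saturation technique of Eiter and Gottlob (1995). The lower bounds add one level of nesting to the multi-switching argument of Håstad (2014) and Impagliazzo et al. (2012).

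Section 2 reviews the two languages, and Section 3 relates synonymity to connectivity. The theorems are stated in Section 4 and proved in Sections 5 and 6.

## 2 Review: Causal Theories and Stable Models

All signatures and structures in this paper are finite. The size of the universe is denoted by $n$.

A *causal theory* $T$ consists of a list of *explainable* predicate constants and a finite set of rules $F\Leftarrow G$. The body $G$ is any first-order formula. Following Ferraris et al. (2012), we distinguish four kinds of heads:

- $\bot$, in a *C-rule*;
- a literal, in an *L-rule*;
- an equivalence between two literals, in an *S-rule*;
- a disjunction of literals, in a *D-rule*.

All predicates in heads are explainable.

Let $I$ be a structure. An *explainable atom* is an explainable predicate applied to a tuple of elements of $I$. Take all instances of rules of $T$ whose bodies are true in $I$, and evaluate the terms in their heads. This gives a set $T^I$ of propositional formulas over the explainable atoms. According to the semantics of Lifschitz (1997), $I$ is a *model* of $T$ if the truth values given to these atoms by $I$ form the only assignment satisfying $T^I$.

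A *logic program* $\Pi$ is a conjunction of *rules*, which are universal closures of formulas $F\to G$ with $F$ and $G$ free of implication. Some predicates are declared *intensional*. Let $J$ be a model of $\Pi$ and let $U$ be a set of intensional atoms true in $J$. We say that $U$ *satisfies* $F^\diamond$ if $F$ is true when intensional predicates outside the scope of negation are interpreted by $U$, and everything else by $J$. The model $J$ is *stable* if no proper subset of its true intensional atoms satisfies $\Pi^\diamond$. Note that if $F$ is free of implication, then satisfaction of $F^\diamond$ is monotone in $U$.

## 3 Synonymity Rules Revisited

Let $T$ consist of C-, L- and S-rules. For a structure $I$, define an undirected graph $H_I$ whose vertices are the explainable atoms and one more vertex, the *root*. Each literal in $T^I$ joins its atom to the root. Each equivalence in $T^I$ joins its two atoms.

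**Lemma 1.** *A structure $I$ is a model of $T$ iff $I$ satisfies $T^I$ and $H_I$ is connected.*

*Proof.* Assume that $I$ satisfies $T^I$. Reversing the truth values of a set of atoms preserves $T^I$ iff no edge leaves that set. A nonempty set of atoms with this property exists iff $H_I$ is disconnected. ∎

**Example 1.** For $a\ge1$, let $T_a$ be the theory
$$\neg p(\mathbf x)\Leftarrow q(\mathbf x),\qquad p(\mathbf x)\leftrightarrow p(\mathbf y)\Leftarrow r(\mathbf x,\mathbf y),$$
where $\mathbf x,\mathbf y$ are $a$-tuples of variables and only $p$ is explainable. In its models $p$ is empty, and every tuple is linked to a tuple in $q$ by a chain of $r$-steps taken in either direction. The translation of Ferraris et al. includes the rules
$$\neg\neg q(\mathbf x)\to\widehat p(\mathbf x),\qquad \neg\neg r(\mathbf x,\mathbf y)\land\widehat p(\mathbf x)\to\widehat p(\mathbf y),\qquad \neg\neg r(\mathbf x,\mathbf y)\land\widehat p(\mathbf y)\to\widehat p(\mathbf x).$$
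It establishes connectivity by deriving one auxiliary atom for each of the $n^a$ tuples.

## 4 The Arity of a Representation

### 4.1 Types of Representations

Let $\Pi$ be a program whose signature extends that of a causal theory $T$ by *auxiliary* predicate and function constants. Its intensional predicates are the explainable predicates of $T$ and some of the auxiliary predicates. We say that $\Pi$ *represents* $T$ if the finite models of $T$ are exactly the finite structures that can be expanded to stable models of $\Pi$. The *arity* of the representation is the largest arity of an auxiliary symbol, or 0 if there is none.

A representation is *explicit* if each auxiliary symbol is a predicate that is defined, in all finite stable models, by one first-order formula of the signature of $T$.

A set $Q$ of intensional predicates is a *disjunctive part* of $\Pi$ if every rule satisfies at least one of two conditions:

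1. Its consequent is an atom, and members of $Q$ occur in the rule only in the scope of negation.
2. Every intensional predicate occurring in its consequent outside the scope of negation belongs to $Q$.

Thus the intensional predicates outside $Q$ are defined by nondisjunctive rules that do not depend positively on $Q$. A program is *nondisjunctive* if the empty set is a disjunctive part.

A representation has *type* $(b,c)$ if its arity is at most $c$ and it has a disjunctive part whose auxiliary members have arity at most $b$. Any representation of arity $c$ has type $(c,c)$, because $Q$ may include all intensional predicates. A nondisjunctive one has type $(0,c)$.

Suppose that the explainable predicates have arity at most $a$. By the soundness theorem of Ferraris et al. (2012), every theory consisting of rules of the four kinds has an explicit representation of arity at most $a$. If it has only C-, L- and S-rules, that representation is nondisjunctive.

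### 4.2 Theories with C-, L- and S-Rules

**Theorem 1.** *Let $1\le b\le c$, $c\ge2$ and $b+c>a$. Every theory consisting of C-, L- and S-rules, with explainable predicates of arity at most $a$, has a representation of type $(b,c)$ over finite structures.*

The program that we construct has no auxiliary function constants. Each of its consequents is $\bot$, an atom, or a disjunction of two atoms. As in the translation of Ferraris et al., all quantifiers in antecedents are in the scope of negation. Unlike that translation, the construction does not proceed rule by rule, and a model may have many stable expansions.

**Theorem 2.** *For every $a\geq1$, the theory $T_a$ from Example 1 has, over finite structures,*

*(i) no representation of type $(b,c)$ with $b+c<a$;*

*(ii) no explicit representation of arity less than $a$.*

**Corollary.** *For $a\geq1$, let $c(a)$ be the least arity that suffices to represent, over finite structures, all theories consisting of C-, L- and S-rules with explainable predicates of arity at most $a$. Then*
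$$\lceil a/2\rceil\le c(a)\le\lfloor a/2\rfloor+1 .$$
*If only nondisjunctive representations are allowed, or only explicit ones, then the least arity is $a$.*

Indeed, for $a\geq2$ the upper bound is Theorem 1 with $b=c=\lfloor a/2\rfloor+1$. The other upper bounds are given by the translation of Ferraris et al., and the lower bounds by Theorem 2.

**Example 1, continued.** The theory $T_3$ can be represented with binary auxiliary predicates, and unary ones do not suffice. Every representation of $T_3$ of arity 2 uses disjunction, although the theory has a nondisjunctive representation of arity 3. The theory $T_5$ has representations of types $(3,3)$ and $(2,4)$, and none of types $(2,2)$, $(1,3)$ or $(0,4)$.

### 4.3 Theories with D-Rules

The saving does not extend to general clauses.

**Theorem 3.** *For every $a\geq1$ there is a theory with one explainable predicate, of arity $a$, that consists of D-rules with three literals in each head and has no representation of arity less than $a$ over finite structures.*

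The proofs of Theorems 2 and 3 remain valid if the program may also use built-in relations of any arity, fixed in advance for each universe $\{0,\dots,n-1\}$ and not counted as auxiliary.

## 5 Proof of the Upper Bound

The program guesses a short certificate for the connectivity of $H_I$, called a tour. Minimality is used to check that the tour has no refutation.

### 5.1 Tours

Let $H$ be an undirected graph on $\{0,\dots,N-1\}$, and let $s,K$ be positive integers. The *search from* a vertex $z$ is the list $x_0,x_1,\dots$ in which $x_0=z$ and each subsequent member is the least unlisted vertex adjacent to a listed one. It ends when it has $s$ members or no such vertex exists. Let $B(z)$ be the set of its members.

A *tour* consists of vertices $\ell_0,\dots,\ell_K$ and vertices $v_j,w_j$ for $j<K$, such that each $v_j$ is equal or adjacent to $w_j$. It is *correct* if

- (T1) $\ell_j\in B(v_j)$ for all $j<K$;
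- (T2) $\ell_{j+1}\in B(w_j)$ for all $j<K$;
- (T3) every set $B(z)$ contains some $\ell_j$.

**Lemma 2.** *If $s\le N$ and $K\ge2(N/s)\ln N$, then $H$ is connected iff it has a correct tour.*

*Proof.* The set $B(z)$ lies in the component of $z$. Hence (T1) and (T2) place all $\ell_j$ in one component, and (T3) shows that there is no other.

Conversely, let $H$ be connected. Then each $B(z)$ has $s$ elements. Choose $h=\lfloor (N/s)\ln N\rfloor+1$ vertices independently and uniformly. They miss a given $B(z)$ with probability at most $e^{-sh/N}<1/N$. So some set $A$ of at most $h$ vertices meets every $B(z)$.

Choose $f(z)\in A\cap B(z)$ for every $z$, with $f(z)=z$ for $z\in A$. Join $f(v)$ to $f(w)$ whenever $v$ is adjacent to $w$. The resulting graph on $A$ is connected. Traversing a spanning tree, we get a walk $\ell_0,\ell_1,\dots$ that visits all of $A$ in at most $2(h-1)\le K$ steps. For each step take adjacent $v_j,w_j$ with $f(v_j)=\ell_j$ and $f(w_j)=\ell_{j+1}$. Pad the walk by steps with $v_j=w_j=\ell_{j+1}=\ell_j$. ∎

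### 5.2 Refutations

An incorrect tour can be exposed by a single search. We record that search together with extra data that make it easy to verify.

A *refutation* of a tour is an array of $3s+3$ numbers: $m$, $\mu$, $j$, and $x_i,\pi_i,\sigma_i$ for $i<s$. The numbers $x_0,\dots,x_{m-1}$ are called *listed*. The array must satisfy the following conditions.

- (R0) $1\le m\le s$, $\mu\in\{1,2,3\}$, $j<K$, and for $i<m$ we have $x_i<N$ and $\sigma_i<m$.
- (R1) $x_{\sigma_0}<x_{\sigma_1}<\dots<x_{\sigma_{m-1}}$.
- (R2) If $0<i<m$, then $\pi_i<i$ and $x_i$ is adjacent to $x_{\pi_i}$.
- (R3) If $i'<i<m$, $z<x_i$, and $z$ is adjacent to $x_{i'}$, then $z\in\{x_0,\dots,x_{i-1}\}$.
- (R4) If $m<s$, then every neighbor of a listed vertex is listed.
- (R5) If $\mu=1$, then $x_0=v_j$ and $\ell_j$ is not listed. If $\mu=2$, then $x_0=w_j$ and $\ell_{j+1}$ is not listed. If $\mu=3$, then none of $\ell_0,\dots,\ell_K$ is listed.

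**Lemma 3.** *A tour is correct iff it has no refutation.*

*Proof.* By (R0) and (R1), $\sigma$ is a permutation of $\{0,\dots,m-1\}$ and the listed vertices are distinct. By (R2) and (R3), each $x_i$ with $0<i<m$ is the least new neighbor of the earlier vertices. By (R4), the list does not end prematurely. It is therefore the search from $x_0$. Conversely, every search satisfies (R0)–(R4) for a suitable choice of the other entries. For a search, (R5) says that it violates (T1), (T2) or (T3). ∎

### 5.3 Storing Arrays in Predicates

Let $T,a,b,c$ be as in Theorem 1. Increasing $a$ if necessary, we may assume that $a=b+c-1$.

We use two binary auxiliary predicates, $<$ and $\mathit{Bit}$. The first is meant to be a linear order, which identifies the universe with $\{0,\dots,n-1\}$. The atom $\mathit{Bit}(x,y)$ is meant to say that binary digit $y$ of $x$ is 1. One first-order sentence enforces both meanings: it says that $<$ is a linear order, that its least element has no digit 1, and that passing to the successor is binary increment. From these predicates, addition and multiplication of numbers written as tuples of a fixed length are first-order definable (Immerman 1999, Section 1.2; Schweikardt 2005).

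Let $\kappa\geq1$ bound the number of explainable predicates, and set
$$N=\kappa n^a+1,\qquad d=\lceil n^{1/8}\rceil,\qquad s=d^{\,8b-4},\qquad K=d^{\,8c-3}.$$
Give the root the number 0. Give an atom formed from explainable predicate number $i<\kappa$ the number $1+in^a+z$, where $z$ is its tuple of arguments read in base $n$. Treat unused numbers below $N$ as extra vertices joined to the root. This does not affect the connectivity of $H_I$. The numbers $N,d,s,K$ are first-order definable, and so is adjacency, by means of the rules of $T$.

We have $N/s=O(d^{\,8c-4})$, $sd=O(n^{b-3/8})$ and $Kd=O(n^{c-1/4})$. Hence there is $n_0$ such that for $n\ge n_0$ the assumptions of Lemma 2 hold, the numbers $3,s,K,N$ are below $d^{\,8a+1}$, and
$$(3s+3)(d+1)\le n^b,\qquad (3K+1)(d+1)\le n^c. \tag{1}$$

An array of numbers below $d^{\,8a+1}$ will be stored in $8a+1$ predicates, one for each digit position in base $d$. We view a predicate as a row of cells, indexed by its tuples of arguments. Entry $i$ of the array owns the block of cells $i(d+1),\dots,i(d+1)+d$. A digit $e<d$ is stored by making the first $e+1$ cells of the block true and the others false. By (1), a tour fits into a list $\mathbf X$ of $c$-ary predicates, and a refutation fits into a list $\mathbf Y$ of $b$-ary predicates.

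A *pattern* is a sentence $\exists\mathbf z(\theta\land\Lambda)$, where $\theta$ is a first-order formula not containing $\mathbf Y$, and $\Lambda$ is a conjunction of literals formed from $\mathbf Y$.

**Lemma 4.** *There is a finite set of patterns with the following property. Suppose that $n\ge n_0$, that $<$ and $\mathit{Bit}$ have their intended meanings, and that $\mathbf X$ stores a tour. Then $\mathbf Y$ stores a refutation of this tour iff all the patterns are false.*

*Proof.* A block fails to store a digit iff its first cell is false, or its last cell is true, or a false cell is immediately followed by a true one. These cases are described by patterns.

If all blocks store digits, then "entry $i$ has value $z$" is expressed by two literals for each digit position. One says that a certain cell is true, and the other that the next cell is false. The addresses of these cells can be existentially quantified and specified in $\theta$. Consequently patterns can express any statement saying that there exist boundedly many entries whose positions and values satisfy a given first-order condition not containing $\mathbf Y$.

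Failures of (R0), (R1), (R2) and (R5) have this form. When (R0) and (R1) hold, a vertex $z$ is unlisted iff
$$z<x_{\sigma_0},\quad\text{or}\quad z>x_{\sigma_{m-1}},\quad\text{or}\quad x_{\sigma_l}<z<x_{\sigma_{l+1}}\ \text{ for some } l<m-1 .$$
Furthermore, $z\notin\{x_0,\dots,x_{i-1}\}$ iff $z$ is unlisted or $z=x_l$ for some $l$ with $i\le l<m$. With these substitutions, failures of (R3) and (R4) have the required form as well. ∎

### 5.4 The Program

Add to the patterns from Lemma 4 one that says $n<n_0$ and has empty $\Lambda$. Let $\alpha$ be a first-order sentence saying that one of the following holds for the underlying structure $I$ of the signature of $T$:

- $n<n_0$ and $I$ is a model of $T$;
- $n\ge n_0$, $I$ satisfies $T^I$, the predicates $<$ and $\mathit{Bit}$ have their intended meanings, and $\mathbf X$ stores a tour of $H_I$.

The first case involves finitely many structures up to isomorphism, so it is first-order expressible. By Lemmas 1–4, $I$ is a model of $T$ iff
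$$\text{for some } {<},\mathit{Bit},\mathbf X \text{ satisfying }\alpha,\text{ every interpretation of }\mathbf Y\text{ satisfies a pattern.}\tag{2}$$

Write $\alpha$ and the formulas $\theta$ without implication. Introduce a propositional constant $g$, and a $b$-ary predicate $Y'$ for each $Y$ in $\mathbf Y$. Let $\Lambda'$ be obtained from $\Lambda$ by replacing each literal $\neg Y(\mathbf t)$ with $Y'(\mathbf t)$. The program $\Pi$ consists of the universal closures of
$$
\begin{array}{ll}
\neg\neg p(\mathbf x)\to p(\mathbf x)&\text{for explainable }p,\\
\top\to Y(\mathbf x)\lor Y'(\mathbf x),\quad g\to Y(\mathbf x),\quad g\to Y'(\mathbf x)\qquad&\text{for }Y\text{ in }\mathbf Y,\\
\neg\neg\theta\land\Lambda'\to g&\text{for each pattern},\\
\neg\alpha\to\bot,\quad\neg g\to\bot .
\end{array}
$$
The predicates $Y,Y',g$ are intensional and form a disjunctive part. The predicates $<$, $\mathit{Bit}$ and $\mathbf X$ are not intensional. So the arities are as required for type $(b,c)$.

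The models $J$ of $\Pi$ are the structures in which $\alpha$ and $g$ hold and all $Y,Y'$ are identically true. A set $U$ satisfying $\Pi^\diamond$ contains all true explainable atoms, by the first line. If it contains $g$, then it contains all true intensional atoms.

Suppose that $J$ is not stable. Then $\Pi^\diamond$ is satisfied by a set $U$ without $g$. In $U$, each $Y'$ includes the complement of $Y$, and no antecedent in the third line holds. Hence the interpretation of $\mathbf Y$ given by $U$ satisfies no pattern.

Conversely, take an interpretation of $\mathbf Y$ that satisfies no pattern. Interpret each $Y'$ as the complement of $Y$, omit $g$, and keep the true explainable atoms. The resulting set satisfies $\Pi^\diamond$, so $J$ is not stable.

Thus $I$ has a stable expansion iff (2) holds. This proves Theorem 1. ∎

## 6 Proofs of the Lower Bounds

### 6.1 Large Conjunctions of Small Formulas

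A set $W\subseteq\{0,1\}^M$ is *isolated* if no two of its points differ in exactly one coordinate. Its *density* is $|W|/2^M$. We use the following consequence of the satisfiability coding lemma of Paturi et al. (1999): an isolated set defined by a CNF with at most $w$ literals per clause has density at most $2^{-M/w}$.

An *$(h,k)$-formula* is built from decision trees of depth at most $k$ by $h$ layers of conjunctions and disjunctions of unbounded fan-in, with at most $2^k$ such gates in all.

**Lemma 5.** *Let $1\le k\le u$. Let an isolated set $W\subseteq\{0,1\}^M$ be defined by a conjunction of at most $2^u$ formulas $E_y\lor C_y$, where $E_y$ is a possibly empty clause with at most $u$ literals and $C_y$ is an $(h,k)$-formula. Then the density of $W$ is at most*
$$(3h+1)\cdot2^{-M/(2u\,(2^{14}k)^h)}.$$

What matters is that $u$ occurs to the first power. Treating the whole conjunction as one formula of size $2^{O(u)}$ would give a power of $u$ that grows with $h$. The proof uses the encoding method of Razborov (1995).

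*Proof.* We use induction on $h$. For $h=0$ the set $W$ is defined by a CNF with at most $2u$ literals per clause, and the bound quoted above applies. Let $h>0$ and $M>0$.

By a *family* we mean a set of pairs $(\tau,Z)$, where $\tau$ is a partial assignment and $Z$ is a nonempty set of variables not assigned by $\tau$. A *decoder* is a map from partial assignments to sets of variables. A family is *$\lambda$-decodable* if for each $l$ there is a set of at most $\lambda^l$ decoders with the following property: for each pair $(\tau,Z)$ of the family with $|Z|=l$, there is an assignment $\sigma$ to $Z$ such that one of these decoders returns $Z$ on every extension of $\tau\cup\sigma$.

For a family $\mathcal F$, let $\mathcal F^+$ consist of the pairs $(\tau_1,Z_1\cup\dots\cup Z_m)$, $m\geq1$, such that each $(\tau_i,Z_i)$ is in $\mathcal F$ and $\tau_{i+1}$ is $\tau_i$ extended by an assignment to $Z_i$. We need three observations.

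(a) *If $\mathcal F$ is $\lambda$-decodable, then $\mathcal F^+$ is $4\lambda$-decodable.* Take $\sigma=\sigma_1\cup\dots\cup\sigma_m$, where $\sigma_i$ serves for $(\tau_i,Z_i)$. Specify a decoder by the sizes of the sets $Z_i$, their decoders, and the strings of values that the $\tau_{i+1}$ give to the $Z_i$. There are at most $2^l\lambda^l2^l$ choices. Given an extension of $\tau_1\cup\sigma$, this decoder finds $Z_1$ and overwrites the values on $Z_1$ by those of $\tau_2$. It now has an extension of $\tau_2\cup\sigma_2\cup\dots\cup\sigma_m$, and continues in the same way.

(b) *In a union of at most $2^q$ families, each $\lambda$-decodable, the pairs with $|Z|\ge q$ form a $2\lambda$-decodable family.* Indeed, $2^q\lambda^l\le(2\lambda)^l$ for $l\geq q$.

(c) *Let $q>0$, and suppose that $\mathcal F^+$ has no pair $(\tau,Z)$ with $|Z|\ge q$ for a given $\tau$. Then there is a decision tree of depth less than $q$, starting from $\tau$, such that no assignment reached at a leaf is the first member of a pair in $\mathcal F$.* To build it, keep querying all variables of a set paired in $\mathcal F$ with the current assignment, for as long as there is one.

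Each bottom gate of each $C_y$ computes a DNF $F$ with at most $k$ literals per term, or the negation of one. Let $\mathcal F_F$ pair $\tau$ with the set of unassigned variables in the first term of $F$ that $\tau$ does not falsify, provided that this term exists and the set is nonempty. This family is $k$-decodable. Choose $\sigma$ to satisfy the term, and let the decoder return the variables at specified positions of the first unfalsified term. If $\tau$ is paired with nothing, then $F$ is constant under $\tau$.

Let $\mathcal G_y$ consist of the pairs with $|Z|\ge k$ from the families $\mathcal F_F^+$ for the bottom gates of $C_y$. Let $\mathcal H$ consist of the pairs with $|Z|\ge u$ from all the families $\mathcal G_y^+$. By (a) and (b), $\mathcal G_y$ is $8k$-decodable, $\mathcal H$ is $64k$-decodable, and $\mathcal H^+$ is $256k$-decodable.

Let $\rho$ be a random partial assignment that, independently for each variable, leaves it unassigned with probability $\varepsilon=1/(2^{11}k)$ and otherwise gives it a uniform value. Suppose that $(\rho,Z)\in\mathcal H^+$ and $|Z|=l$. Then $\rho$ is determined by $\rho\cup\sigma$ and the decoder, and its probability is $(2\varepsilon/(1-\varepsilon))^l\leq(4\varepsilon)^l$ times that of $\rho\cup\sigma$. So such a $Z$ exists with probability at most $(256k\cdot4\varepsilon)^l=2^{-l}$.

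Call $\rho$ *good* if it leaves at least $\varepsilon M/2$ variables unassigned and is not paired in $\mathcal H^+$ with a set of size at least $\varepsilon M/4$. By Chernoff's bound and the last estimate, $\rho$ fails to be good with probability at most
$$e^{-\varepsilon M/8}+2\cdot2^{-\varepsilon M/4}\le3\cdot2^{-M/(2^{14}k)}.\tag{3}$$

Fix a good $\rho$, and apply (c) three times.

1. Applied to $\mathcal H$, it gives a tree of depth less than $\varepsilon M/4$. Let $\tau$ be the assignment at any leaf. It leaves at least $\varepsilon M/4$ variables unassigned.
2. Since $\tau$ is unpaired in $\mathcal H$, we can apply (c) to each $\mathcal G_y$. We get for each $y$ a tree of depth less than $u$, starting from $\tau$.
3. An assignment $\tau'$ at a leaf of this tree is unpaired in $\mathcal G_y$. So we can apply (c) to $\mathcal F_F$ for each bottom gate of $C_y$. Under $\tau'$ the gate is computed by a decision tree of depth less than $k$, and $C_y$ becomes an $(h-1,k)$-formula $C_{y,\tau'}$.

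Under $\tau$, the formula $E_y\lor C_y$ is equivalent to the conjunction of the formulas $E_y\lor E_{\tau'}\lor C_{y,\tau'}$ over these leaves, where the clause $E_{\tau'}$ negates the path from $\tau$ to $\tau'$. The restriction of $W$ by $\tau$ is isolated, so the induction hypothesis applies to it with $2u$ in place of $u$. Its density is at most
$$(3h-2)\cdot2^{-(\varepsilon M/4)/(4u(2^{14}k)^{h-1})}=(3h-2)\cdot2^{-M/(2u(2^{14}k)^h)}.$$
The density of $W$ is the average of the densities of its restrictions. Adding (3) completes the proof. ∎

### 6.2 From Programs to Formulas

Let $T$ be a causal theory without function constants, and let $t,s\geq1$ depend on $n$. We say that $T$ *tests $t\times s$ matrices* if, for all large $n$, every $X\in\{0,1\}^{t\times s}$ can be assigned a structure $I_X$ on $\{0,\dots,n-1\}$ so that

- the explainable predicates are empty in $I_X$;
- the truth value of any other ground atom, as a function of $X$, is a constant, an entry of $X$, or the negation of an entry;
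- $I_X$ is a model of $T$ iff every row of $X$ has even weight.

**Lemma 6.** *Let $T$ test $t\times s$ matrices. If $T$ has a representation of type $(b,c)$, then*
$$ts\le(t+n^c)\,n^b\,(\log n)^{O(1)}.$$
*If $T$ has an explicit representation of arity $c$, then $s\le n^c(\log n)^{O(1)}$.*

*Proof.* Let $\Pi$ be a representation of type $(b,c)$ with disjunctive part $Q$. Let $P$ be the set of the other intensional predicates. Call a rule *lower* if its consequent is a $P$-atom. We claim that a model $J$ of $\Pi$ is stable iff the following two conditions hold.

- (S1) The true $P$-atoms can be ordered so that each is the consequent of an instance of a lower rule whose antecedent $F$ has $F^\diamond$ satisfied by the earlier atoms.
- (S2) No proper subset of the true $Q$-atoms, taken together with all true $P$-atoms, satisfies $\Pi^\diamond$.

Under (S1), any set satisfying $\Pi^\diamond$ contains all true $P$-atoms, so (S2) gives stability. If (S2) fails, then $J$ is plainly not stable. If (S1) fails, take the least set of $P$-atoms closed under the lower rules of $\Pi^\diamond$, and add all true $Q$-atoms. This is a proper subset of the true intensional atoms. It satisfies the other rules of $\Pi^\diamond$ too, because their antecedents are monotone and their consequents keep the values they have in $J$. This proves the claim.

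A *certificate* $\gamma$ is an interpretation of the auxiliary symbols together with an ordering of the true auxiliary $P$-atoms. There are $2^{O(n^c\log n)}$ certificates. Let $W_\gamma$ be the set of all $X$ such that $I_X$, expanded by $\gamma$, satisfies $\Pi$, satisfies (S1) with the given ordering, and satisfies (S2). No explainable atom is true in $I_X$, so the union of the sets $W_\gamma$ is exactly the set of matrices with even rows. That set is isolated and has density $2^{-t}$.

Fix $\gamma$, and expand quantifiers into conjunctions and disjunctions. Satisfaction of $\Pi$ and (S1) become formulas in $X$ of constant depth and size $n^{O(1)}$. Condition (S2) becomes a conjunction of $2^{O(n^b)}$ such formulas, one for each subset. Built-in relations, if present, contribute only constants. Lemma 5 applies to $W_\gamma$ with $M=ts$, constant $h$, $k=O(\log n)$ and $u=O(n^b+\log n)$. Summing over the certificates, we obtain
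$$2^{-t}\le2^{O(n^c\log n)}\cdot2^{-ts/(n^b(\log n)^{O(1)})},$$
which is the first assertion.

If $\Pi$ is explicit, then $I_X$ is a model of $T$ iff the expansion given by the definitions of the auxiliary predicates is stable. For each of the $2^{O(n^c)}$ sets $U$ of auxiliary intensional atoms, consider this statement: the expansion satisfies $\Pi$, and $U$ is not a proper subset of its true intensional atoms satisfying $\Pi^\diamond$. It is a formula in $X$ of constant depth and size $n^{O(1)}$. The conjunction of these formulas defines the set of all matrices with even rows. Lemma 5 gives $ts\le t\,n^c(\log n)^{O(1)}$. ∎

### 6.3 Two Encodings

*Proof of Theorem 2.* Let $s=\lfloor n^a/2\rfloor-1$, and name $2(s+1)$ of the $a$-tuples $(j,e)$, where $0\le j\le s$ and $e\in\{0,1\}$. For $X\in\{0,1\}^s$, let $p$ be empty, and let $r$ relate $(j-1,e)$ to $(j,e\oplus X_j)$ for $1\le j\le s$. Let $q$ hold for $(0,0)$, for $(s,1)$, and for all unnamed tuples.

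The named tuples form two disjoint paths. The path starting at $(0,0)$ meets $q$. The path starting at $(0,1)$ meets $q$ iff it ends at $(s,1)$, that is, iff $X$ has even weight. By Lemma 1, $T_a$ tests $1\times s$ matrices. Lemma 6 gives $a\le b+c$ for a representation of type $(b,c)$, and $a\le c$ for an explicit representation of arity $c$. ∎

*Proof of Theorem 3.* Let $p$ be the only explainable predicate, and let $T$ consist of the four rules
$$\bigvee_{1\le j\le i}p(\mathbf x_j)\ \lor\bigvee_{i<j\le3}\neg p(\mathbf x_j)\ \Leftarrow\ r_i(\mathbf x_1,\mathbf x_2,\mathbf x_3)\qquad(0\le i\le3).$$
By choosing the relations $r_i$, with one tuple per clause, we can make $T^I$ equivalent to any set of nonempty clauses with at most three literals over $n^a$ variables.

Take variables $z_i$ and $y_{j,e}$ for $i,j<s$ and $e\in\{0,1\}$. Call an assignment to them *admissible* if it is identically false, or if the following all hold:

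- exactly one $z_i$ is true;
- for each $j$, exactly one of $y_{j,0},y_{j,1}$ is true;
- an odd number of the $y_{j,1}$ are true.

Admissibility is decided by a circuit with $O(s)$ gates of fan-in at most two. Introduce a variable for each gate, representing its value or the negation of its value, whichever is false on the identically false input. Write clauses with at most three literals saying that the gates compute correctly and the circuit accepts. Their solutions correspond one-to-one to admissible assignments, and the identically false assignment is a solution. We can take $s=\Theta(n^a)$ so that at most $n^a$ variables are used. Make the unused variables false by unit clauses.

For $X\in\{0,1\}^{s\times s}$, add the clause $\neg z_i\lor\neg y_{j,e}$ whenever $X_{ij}\ne e$. A solution other than the identically false one now selects a row of $X$ and a word of odd weight equal to that row. So the structure that encodes these clauses and has $p$ empty is a model iff all rows of $X$ are even.

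Thus $T$ tests $s\times s$ matrices. A representation of arity $c<a$ has type $(c,c)$, and Lemma 6 would give $n^{2a}\le n^{a+c}(\log n)^{O(1)}$, which is false for large $n$. ∎

## 7 Conclusion

Synonymity rules can be translated without disjunction, but over finite structures avoiding disjunction roughly doubles the arity needed in the worst case. The arity used by Ferraris et al. is optimal if either of two features of their translation is kept: the absence of disjunction, or the first-order definability of the auxiliary predicates.

These results concern programs in the syntax of that paper, where antecedents may be complex formulas. Converting such formulas into the input language of a solver introduces further predicates, and we make no claim that our program would be efficient in practice.

We have not settled the case $b+c=a$ with $b\ge1$. In particular, for even $a$ we do not know whether the best arity is $a/2$ or $a/2+1$. Nor do we know whether arity can be saved for D-rules with two literals, where directed reachability takes the place of connectivity.
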